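\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sS}{\mathscr{S}}

\title[Optimizing the fractional power in a stochastic PDE]{Optimizing the fractional power in a stochastic PDE: a short proof by the Volterra resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
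We give a short proof of the theorem of Geldhauser and Valdinoci on the pathwise optimization of the exponent $s$ in $dy+\cL^s y\,dt=dW$, in a corrected form. For a positive self-adjoint operator $\cL$ with compact inverse, trace-class noise and a deterministic $L^2$ initial datum, the state is almost surely a $C^2$ function of $s$. This yields a first-order necessary condition at interior minimizers and a second-order sufficient condition for local minimizers. An optimal exponent exists, and can be chosen measurably, when the penalty blows up at the ends of the interval of controls. Two examples show that the original statement fails without the restrictions on the penalty and on locality. The proof rests on one inequality for the Volterra operator and on the variance of the Ornstein--Uhlenbeck process.
\end{abstract}

\maketitle

\section{Introduction}

In an identification problem one minimizes a cost $\cJ(y,u)$ over the pairs formed by a parameter $u$ and the solution $y$ of a differential equation containing $u$. Once that equation is solved, the cost depends on $u$ alone, and the analysis comes down to the regularity of the map $u\mapsto y$. In this note the parameter is the exponent of a diffusion operator and the equation is driven by a Wiener process. One motivation is to select the anomalous diffusion that best fits a desired distribution of a randomly perturbed population.

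Optimization with respect to the exponent was introduced by Sprekels and Valdinoci \cite{SV} for deterministic evolution equations. Antil, Ot\'arola and Salgado \cite{AOS} studied the stationary problem. The stochastic problem, and the theorem that we reprove, are due to Geldhauser and Valdinoci \cite{GV}. Their argument differentiates series of Wiener integrals in mean square, using bounds from \cite{SV} on the derivatives of $s\mapsto e^{-\lambda^st}$. For existence it combines spatial estimates, H\"older continuity of the paths, and a compactness lemma for function spaces that vary with $s$. We know of no later simplification.

We use none of these tools. Each Fourier mode of the state is the image of a fixed path under a resolvent of the Volterra operator. This resolvent is a contraction and solves a logistic equation in $s$. Consequently a derivative in $s$ costs only a factor $\ln\lambda_j$, where $\lambda_j$ is the eigenvalue, and the norm of a high mode is nonincreasing in $s$. An energy estimate at a single exponent $\sigma$ then controls the derivatives at all $s\ge\sigma$. In particular the exceptional null set does not depend on $s$, which is needed because the optimal exponent is random.

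Several ingredients are borrowed. Solving a linear stochastic equation path by path is standard, see \cite{DPZ,PV}. The contraction property of the Volterra resolvent is classical \cite{Halmos}, and our monotonicity statements are instances of known properties of resolvents and Yosida approximations \cite{Brezis}. Termwise differentiation of the eigenfunction expansion goes back to \cite{SV}. Existence is obtained from the continuity of the reduced cost, with a penalty on a general interval, as in \cite[Theorem~3.3]{AOS}. The contribution of this note is the pathwise estimate in Lemma~\ref{lem:mode} and the short proof that results from it.

\medskip
\textbf{Problem statement.}
Let $D\subset\mathbb{R}^n$ be bounded and open, let $T>0$, and put $D_T:=D\times(0,T)$. For $s>0$, the state $y(s)=y(s,\omega)$ solves
\begin{equation}\label{eq:state}
dy(t)+\cL^sy(t)\,dt=dW(t),\qquad y(0)=y_0 .
\end{equation}
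Fix a target $y_{D_T}\in L^2(D_T)$, an interval $I=(\ell,L)$ with $0\le\ell<L\le+\infty$, and a penalty $\Phi$ with
\begin{equation}\label{eq:phi}
\Phi\in C^2(I),\qquad \Phi\ge0,\qquad \lim_{s\to\ell^+}\Phi(s)=\lim_{s\to L^-}\Phi(s)=+\infty .
\end{equation}
Given a nonempty interval of controls $K\subseteq I$, problem (IP) asks to minimize, for fixed $\omega$,
\begin{equation}\label{eq:cost}
\cJ(s,\omega):=\frac12\int_0^T\!\!\int_D|y(s,\omega)-y_{D_T}|^2\,dx\,dt+\Phi(s)
\end{equation}
over $s\in K$. We write $\overline K$ for the closure of $K$ \emph{relative to $I$}. In \cite{GV} one has $\ell=0$, and $K$ is the set $\sS$ of admissible controls recalled in Definition~\ref{def:adm}, or its interior $\sS^\circ$.

\medskip
\textbf{Outline of this work.}
Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:sol} solves the state equation for all $s$ and $\omega$. Section~\ref{sec:diff} contains the main estimate and the optimality conditions. Section~\ref{sec:exist} treats existence, and the appendix gives the two examples. The main result, which collects Proposition~\ref{prop:C2} and Theorems~\ref{thm:opt} and~\ref{thm:exist}, is the following.

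\begin{theorem}\label{thm:main}
Let $\cL$ be a positive self-adjoint operator on $L^2(D)$ with compact inverse, let $W$ have trace-class covariance, let $y_0\in L^2(D)$ be deterministic, and assume \eqref{eq:phi}.

For every $\omega$, the cost $\cJ(\cdot,\omega)$ attains a finite minimum on $\overline K$. Thus {\rm(IP)} has a solution whenever $K=\overline K$, and in particular when $K=I$. For any other $K$, it has a solution if and only if some $s^*\in K$ costs no more than each of the (at most two) points of $\overline K\setminus K$.

Moreover, for every $\omega$ in one event of probability one, $s\mapsto y(s,\omega)$ is a $C^2$ map from $(0,+\infty)$ to $L^2(D_T)$, and the following hold.

\noindent\textbf{(i) Necessary condition.} If $\bar s=\bar s(\omega)$ solves {\rm(IP)} and is interior to $K$, then
\begin{equation}\label{eq:nec}
\int_0^T\!\!\int_D\big(y(\bar s)-y_{D_T}\big)\,\partial_sy(\bar s)\,dx\,dt+\Phi'(\bar s)=0 .
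\end{equation}

\noindent\textbf{(ii) Sufficient condition.} If $\bar s=\bar s(\omega)\in I$ satisfies \eqref{eq:nec} and
\begin{equation}\label{eq:suf}
\int_0^T\!\!\int_D\Big[\big(\partial_sy(\bar s)\big)^2+\big(y(\bar s)-y_{D_T}\big)\,\partial_s^2y(\bar s)\Big]dx\,dt+\Phi''(\bar s)>0,
\end{equation}
then $\bar s$ is a strict local minimizer of $\cJ(\cdot,\omega)$.
\end{theorem}

The hypotheses on the data are weaker than those of \cite[Theorem~1.1]{GV}. We need no common eigenbasis for $\cL$ and the covariance, no summability beyond the finite trace, and no smoothness of $y_0$. That theorem is not true as printed, however, and our statement corrects it in three places.
\begin{enumerate}
\item The cost in \cite{GV} lacks the factor $\frac12$, although the conditions \eqref{eq:nec} and \eqref{eq:suf} stated there require it. We restore it, as in \cite{SV}. The cost without this factor is twice \eqref{eq:cost} with penalty $\Phi/2$. It is therefore covered as well, with the integrals in \eqref{eq:nec} and \eqref{eq:suf} doubled.
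\item In \cite{GV} a minimizer in $\sS^\circ$ is asserted to exist. Theorem~\ref{thm:main} gives exactly this when $\sS=I$, that is, when the summability assumption of \cite{GV} holds on the whole domain of the penalty. Otherwise the assertion can fail for every $\omega$ (Example~\ref{ex:one}). Taking $K=\sS^\circ$ or $K=\sS$ in Theorem~\ref{thm:main} shows precisely when it holds.
\item The word ``optimal'' in the sufficient condition of \cite{GV} has to mean locally optimal (Example~\ref{ex:two}).
\end{enumerate}

Finally, the measurability of the optimal cost is left open in \cite{GV}. We show in Proposition~\ref{prop:meas} that it is a random variable with finite moments of all orders.

\section{Notation and setup}\label{sec:setup}

\subsection{The functional analytic setting}
Let $\{e_j\}_{j\ge1}$ be an orthonormal basis of the real space $L^2(D)$ with $\cL e_j=\lambda_je_j$. We write $v_j:=\langle v,e_j\rangle$ and $y_{j,0}:=\langle y_0,e_j\rangle$. The operator $\cL^s$ multiplies $v_j$ by $\lambda_j^s$, and its domain is
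\[
\cH^s:=\Big\{v\in L^2(D):\ \|v\|_{\cH^s}^2:=\sum_j\lambda_j^{2s}v_j^2<+\infty\Big\}.
\]
The norm of $L^2(D_T)$ is $\|\cdot\|$. The norm and scalar product of $L^2(0,T)$ are $\|\cdot\|_T$ and $(\cdot,\cdot)_T$. Thus $\|u\|^2=\sum_j\|u_j\|_T^2$ for $u\in L^2(D_T)$.

\subsection{The probabilistic setting}
Let $W$ be an $L^2(D)$-valued Wiener process with covariance $Q$ on $(\Omega,\mathcal F,\mathbb P)$, in a version all of whose paths are continuous and start at $0$. Each $W_j:=\langle W,e_j\rangle$ is a real Brownian motion with $\E[W_j(t)^2]=\mu_jt$, where $\mu_j:=\langle Qe_j,e_j\rangle$ and $\sum_j\mu_j=\Tr Q$. The $W_j$ need not be independent. We collect the data in
\[
f(t):=y_0+W(t),\qquad f_j(t)=y_{j,0}+W_j(t),
\]
so that $f$ is a Gaussian random variable in $L^2(D_T)$. We usually omit $\omega$.

\section{Construction of solutions}\label{sec:sol}

The following hypotheses and \eqref{eq:phi} are in force from now on.

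\begin{assumption}
We have $0<\lambda_1\le\lambda_2\le\dots\to+\infty$ and $\Tr Q<+\infty$, and $y_0\in L^2(D)$ is deterministic.
\end{assumption}

\begin{definition}\label{def:adm}
The set of \emph{admissible controls} of \cite{GV} is
\[
\sS:=\Big\{s\in I:\ \sum_j\lambda_j^{-s}<+\infty,\ \ \sum_j\mu_j\lambda_j^s<+\infty\Big\}.
\]
\end{definition}

This set is an interval, since $\lambda_j\ge1$ for large $j$. Our proofs do not need $s\in\sS$.

\begin{definition}
For given $s>0$ and $\omega$, a \emph{solution} of \eqref{eq:state} is a function $y\in L^2(D_T)$ whose coefficients are continuous and satisfy
\begin{equation}\label{eq:mode}
y_j(t)+\lambda_j^s\int_0^ty_j(\tau)\,d\tau=f_j(t)\qquad\text{for all }t\in[0,T]\text{ and }j\ge1.
\end{equation}
\end{definition}

This is the system solved in \cite{GV}. The additional requirement $y\in L^2(0,T;\cH^s)$ made there is checked in Proposition~\ref{prop:reg}. Let $Vu(t):=\int_0^tu(\tau)\,d\tau$ be the Volterra operator on $L^2(0,T)$.

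\begin{lemma}\label{lem:volterra}
For $a>0$, the operator $\Id+aV$ has a bounded inverse $R_a$, and
\begin{equation}\label{eq:contr}
\|R_au\|_T^2\le(R_au,u)_T\le\|u\|_T^2\qquad\text{for all }u\in L^2(0,T).
\end{equation}
\end{lemma}

\begin{proof}
Since $(Vv,v)_T=\frac12\big(\int_0^Tv\big)^2\ge0$, we have $(v,(\Id+aV)v)_T\ge\|v\|_T^2$ for every $v$. The Lax--Milgram lemma gives the invertibility, and the choice $v=R_au$ gives the first inequality. The Cauchy--Schwarz inequality then gives $\|R_au\|_T\le\|u\|_T$, and hence the second.
\end{proof}

\begin{proposition}\label{prop:sol}
For every $\omega$ and every $s>0$, equation \eqref{eq:state} has the unique solution
\begin{equation}\label{eq:series}
y(s)=\sum_jy_j(s)\,e_j,\qquad y_j(s):=R_{\lambda_j^s}f_j\in L^2(0,T).
\end{equation}
As an element of $L^2(D_T)$, it is continuous in $s$, measurable in $\omega$, and satisfies $\|y(s)\|\le\|f\|$. Furthermore,
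\begin{equation}\label{eq:energy}
\E\Big[\lambda_j^s\,\|y_j(s)\|_T^2\Big]\le\tfrac12\big(y_{j,0}^2+T\mu_j\big)\qquad\text{for all }s>0\text{ and }j\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $a=\lambda_j^s$. Equation \eqref{eq:mode} reads $(\Id+aV)y_j=f_j$. Its only solution is $y_j=R_af_j$, which is continuous in $t$ because $y_j=f_j-aVy_j$. The terms of \eqref{eq:series} are mutually orthogonal and continuous in $s$, and $\|y_j(s)\|_T\le\|f_j\|_T$. So the series converges uniformly in $s$, and $f\mapsto y(s)$ is a linear contraction of $L^2(D_T)$. This proves all claims except \eqref{eq:energy}.

For fixed $s$, the Ornstein--Uhlenbeck process $y_{j,0}e^{-at}+\int_0^te^{-a(t-\tau)}dW_j(\tau)$ solves \eqref{eq:mode}, so it equals $y_j(s)$ almost surely. By It\^o's isometry, its second moment at time $t$ is at most $y_{j,0}^2e^{-2at}+\mu_j/(2a)$. Integration over $(0,T)$ gives \eqref{eq:energy}.
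\end{proof}

The right-hand side of \eqref{eq:energy} is summable in $j$. Hence the event
\begin{equation}\label{eq:event}
\Omega_0:=\Big\{\sum_j\lambda_j^\sigma\,\|y_j(\sigma)\|_T^2<+\infty\ \text{ for }\sigma=1,\tfrac12,\tfrac13,\dots\Big\}
\end{equation}
has probability one. The rest of the proof of Theorem~\ref{thm:main} is deterministic.

\section{Differentiability of the control-to-state operator}\label{sec:diff}

\subsection{A property of the Volterra resolvent}
We first estimate a single mode, uniformly on a half-line of exponents.

\begin{lemma}\label{lem:mode}
For every $\omega$ and $j$, the map $s\mapsto y_j(s)\in L^2(0,T)$ is smooth on $(0,+\infty)$. If $\lambda_j\ge1$, then
\begin{equation}\label{eq:key}
\|\partial_s^ky_j(s)\|_T\le6\,(\ln\lambda_j)^k\,\|y_j(\sigma)\|_T\qquad\text{for }s\ge\sigma>0\text{ and }k=0,1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$ and $R=(\Id+\lambda^sV)^{-1}$. Inversion is smooth in the operator norm, and $R\,\lambda^sV=\Id-R$. Therefore
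\[
\partial_sR=-(\ln\lambda)\,R\,\lambda^sV\,R=(\ln\lambda)\,(R-\Id)R .
\]
Since $y_j=Rf_j$ and $f_j$ does not depend on $s$, it follows that
\begin{equation}\label{eq:der}
\partial_sy_j=(\ln\lambda)\,(R-\Id)\,y_j,\qquad
\partial_s^2y_j=(\ln\lambda)^2\,(R-\Id)(2R-\Id)\,y_j .
\end{equation}
Let $\lambda\ge1$. As $R$ is a contraction, \eqref{eq:der} gives \eqref{eq:key} with $\sigma=s$. The general case follows because, by \eqref{eq:der} and \eqref{eq:contr},
\[
\partial_s\|y_j\|_T^2=2(\ln\lambda)\big[(Ry_j,y_j)_T-\|y_j\|_T^2\big]\le0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:C2}
For every $\omega\in\Omega_0$, the map $s\mapsto y(s)$ belongs to $C^2\big((0,+\infty);L^2(D_T)\big)$, and $\partial_s^ky(s)=\sum_j\partial_s^ky_j(s)\,e_j$ for $k=1,2$.
\end{proposition}

\begin{proof}
Fix $\sigma\in\{1,\frac12,\frac13,\dots\}$. Choose $C_\sigma$ with $36(\ln\lambda)^{2k}\le C_\sigma\lambda^\sigma$ for all $\lambda\ge1$ and $k=0,1,2$. If $N$ is so large that $\lambda_N\ge1$, then orthogonality and \eqref{eq:key} give
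\[
\sup_{s\ge\sigma}\Big\|\sum_{j\ge N}\partial_s^ky_j(s)\,e_j\Big\|^2\le C_\sigma\sum_{j\ge N}\lambda_j^\sigma\,\|y_j(\sigma)\|_T^2 .
\]
By \eqref{eq:event}, the right-hand side tends to $0$ as $N\to+\infty$. Thus the series \eqref{eq:series} and its first two termwise derivatives converge uniformly on $[\sigma,+\infty)$. The claim follows, since $\sigma$ can be taken arbitrarily small.
\end{proof}

\subsection{Optimality conditions}
These now follow from calculus in one variable.

\begin{theorem}\label{thm:opt}
Let $\omega\in\Omega_0$. Then $\cJ(\cdot,\omega)\in C^2(I)$, and the following hold.

\noindent\textbf{(i)} If $\bar s$ solves {\rm(IP)}, then $\cJ'(\bar s)(s-\bar s)\ge0$ for all $s\in K$. If in addition $\bar s$ is interior to $K$, then \eqref{eq:nec} holds.

\noindent\textbf{(ii)} If $\bar s\in I$ satisfies \eqref{eq:nec} and \eqref{eq:suf}, then $\bar s$ is a strict local minimizer of $\cJ(\cdot,\omega)$.
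\end{theorem}

\begin{proof}
We have $\cJ=\frac12\|y-y_{D_T}\|^2+\Phi$. By Proposition~\ref{prop:C2} and the chain rule, $\cJ$ is $C^2$, and $\cJ'(\bar s)$ and $\cJ''(\bar s)$ are the left-hand sides of \eqref{eq:nec} and \eqref{eq:suf}. Assertion (i) is the first derivative test on an interval, and (ii) is the second derivative test.
\end{proof}

\section{Existence of optimal controls}\label{sec:exist}

The reduced cost is a continuous function of one real variable, so no compactness in a function space is needed.

\begin{theorem}\label{thm:exist}
For every $\omega$, the cost $\cJ(\cdot,\omega)$ attains its minimum on $\overline K$, and this minimum equals $\inf_K\cJ(\cdot,\omega)<+\infty$. It is attained in $K$ if and only if there is $s^*\in K$ with
\begin{equation}\label{eq:end}
\cJ(s^*,\omega)\le\cJ(b,\omega)\qquad\text{for all }b\in\overline K\setminus K .
\end{equation}
In particular, if $\sS=I$, then the minimum over $\sS$ is attained in $\sS^\circ$.
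\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sol}, $\cJ$ is continuous on $I$. Fix $s_0\in K$. The nonempty set $\{s\in\overline K:\cJ(s)\le\cJ(s_0)\}$ is closed in $I$. It is contained in $\{s\in I:\Phi(s)\le\cJ(s_0)\}$, which is compact by \eqref{eq:phi}. Hence $\cJ$ has a minimizer $\bar s$ on $\overline K$, and $\cJ(\bar s)=\inf_K\cJ$ by continuity.

A minimizer lying in $K$ satisfies \eqref{eq:end}. Conversely, if \eqref{eq:end} holds, then either $\bar s\in K$, or $\cJ(s^*)\le\cJ(\bar s)$ and $s^*$ is a minimizer too. For $K=I$, condition \eqref{eq:end} is void.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We add two complements. The first shows that, under the hypotheses of \cite{GV}, the state has the spatial regularity required there, even at a random exponent in $\sS$.

\begin{proposition}\label{prop:reg}
Let $A$ be the set of all $s>0$ such that $y_0\in\cH^{s/2}$ and $\sum_j\mu_j\lambda_j^s<+\infty$. Almost surely, $y(s)\in L^2(0,T;\cH^s)$ for all $s\in A$ simultaneously.
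\end{proposition}

\begin{proof}
Choose a countable set $A'\subseteq A$ such that each $s\in A$ is at most some $\sigma\in A'$. Multiplying \eqref{eq:energy} at $\sigma$ by $\lambda_j^\sigma$ and summing, we find that almost surely $\sum_j\lambda_j^{2\sigma}\|y_j(\sigma)\|_T^2<+\infty$ for all $\sigma\in A'$. If $\lambda_j\ge1$, then \eqref{eq:der} and \eqref{eq:contr} give
\[
\partial_s\big(\lambda_j^{2s}\|y_j\|_T^2\big)=2(\ln\lambda_j)\,\lambda_j^{2s}\,(R_{\lambda_j^s}y_j,y_j)_T\ge0 .
\]
So the series also converges at every $s\le\sigma$.
\end{proof}

The second complement is an elementary case of the measurable maximum theorem \cite{AB}.

\begin{proposition}\label{prop:meas}
The optimal cost $m(\omega):=\inf_K\cJ(\cdot,\omega)$, the smallest minimizer $\bar s(\omega)$ on $\overline K$, and the state $y(\bar s(\omega),\omega)$ are random variables. Moreover, $m$ has finite moments of all orders.
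\end{proposition}

\begin{proof}
The minimizers on $\overline K$ form a compact set, so $\bar s$ is well defined. For $c>0$, let $m_c$ be the infimum of $\cJ$ over $\overline K\cap(0,c]$, with $m_c=+\infty$ if this set is empty. By continuity, $m$ and $m_c$ are infima over fixed countable sets, so they are measurable. By Theorem~\ref{thm:exist}, $m_c$ is attained when it is finite. Hence $\{\bar s\le c\}=\{m_c=m\}$ is an event. Approximating $\bar s$ by countably valued random variables and using continuity in $s$, we see that $y(\bar s)$ is measurable. Finally, for a fixed $s_0\in K$,
\[
0\le m\le\Phi(s_0)+\tfrac12\big(\|f\|+\|y_{D_T}\|\big)^2,
\]
and the norm of the Gaussian variable $f$ has finite moments of all orders.
\end{proof}

The exponent $\bar s$ is computed from the whole path of $W$ on $[0,T]$, and we do not claim that $y(\bar s)$ is adapted.

\appendix
\section{Two auxiliary examples}

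In both examples $D=(0,\pi)$, $I=(0,1)$, $\lambda_1=1$, $y_0=e_1$, and $W(t)=B(t)e_1$ for a standard Brownian motion $B$. Then $Q$ and $\cL$ have the same eigenbasis, $Q$ has rank one, and $\|y_0\|_{\cH^s}=1$ for all $s$. Thus the hypotheses of \cite{GV} hold, with $\sS=\{s\in I:\sum_j\lambda_j^{-s}<+\infty\}$. Only the first mode of the state is nonzero, and it does not depend on $s$ because $\lambda_1^s=1$. Therefore
\[
\cJ(s,\omega)=c(\omega)+\Phi(s)
\]
for some $c(\omega)\ge0$, with or without the factor $\frac12$ in \eqref{eq:cost}.

\begin{example}[The infimum over $\sS$ need not be attained]\label{ex:one}
Let $\cL=-\partial_x^2$ with Dirichlet conditions, so that $\lambda_j=j^2$ and $\sS=(\frac12,1)$. Let $\Phi(s)=1/(s(1-s))$. Both choices appear as examples in \cite{GV}. Since $\Phi$ is strictly increasing on $(\frac12,1)$, there is no $\omega$ for which $\cJ(\cdot,\omega)$ has a minimizer in $\sS$.
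\end{example}

\begin{example}[The sufficient condition is only local]\label{ex:two}
Let $\lambda_j=2^{j-1}$, so that $\sS=I$. Let $\Phi$ satisfy \eqref{eq:phi} and have two nondegenerate local minima at different heights. For every $\omega$, the higher one satisfies \eqref{eq:nec} and \eqref{eq:suf} but does not minimize $\cJ(\cdot,\omega)$ over $\sS$.
\end{example}

\end{document}
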